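\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{decorations.markings}
\tikzset{->-/.style={decoration={markings, mark=at position .5 with {\arrow{>}}}, postaction={decorate}}}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand\G{\mathcal G}
\newcommand\HH{\mathcal H}
\newcommand\D{\mathcal D}
\newcommand\Z{\mathcal Z}
\newcommand\PP{\mathbf P}
\newcommand\CC{\mathbf C}
\newcommand\B{\mathbf B}
\newcommand\RR{\mathbb R}
\newcommand\id{\mathrm{id}}
\DeclareMathOperator*\argmax{arg\,max}
\DeclareMathOperator\Sig{Sig}

\title{The Width of Open Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Open games allow a game to be assembled from components that communicate across boundaries, but the standard assembly sends the whole strategy profile across a single boundary. We determine how much narrower the boundaries can be, for finite games and pure strategies. If decisions maximise utility and the best response relation must be preserved, the standard construction is optimal in the worst case up to a constant factor. Dropping either requirement permits an exponential improvement. With selection functions, every game with $n$ players and $n$ actions each is represented exactly with boundaries of $7\log n$ bits, where maximisers can need $\Omega(n\log n)$. With auxiliary maximisers, the Nash equilibria of every $n$-player game with a fixed number of actions are reproduced with boundaries of $\frac12\log n+O(1)$ bits, which is optimal up to the additive constant. This uses exponentially many auxiliary players in general, and linearly many for graphical games of bounded degree. Finally, whether a composite of maximisers with $w$-bit boundaries has an equilibrium is decidable in time $2^{O(4^w)}$ times a polynomial, and under the exponential time hypothesis the exponent cannot be lowered to $o(4^w)$.
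\end{abstract}

\section{Introduction}

Dividing a system into components helps to the extent that the boundaries between them are small. Ghani, Hedges, Winschel and Zahn \cite{GHWZ} showed that strategic games can be divided into components at all. They introduced a monoidal category of \emph{open games}, and proved that simultaneous and sequential games are composites of decisions, functions and counits, with the correct best response relation. They proposed that this structure might be exploited in computing equilibria.

In their composite for a simultaneous move game, however, every choice passes through one boundary on its way to the outcome function. With $n$ players and $a$ actions each, this boundary carries at least $N=n\log a$ bits. (Logarithms are to base $2$.) We ask how far this can be improved. The \emph{width} of a composite is the number of bits on its largest boundary. The following table gives the least width that suffices for all such games, in pure strategies.

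\begin{center}\small
\begin{tabular}{llll}
Preserved & Decisions allowed & Width & Theorems\\ \hline
best responses & utility maximisers & $\Theta(N)$ & \ref{thm:max}\\
best responses ($a\le n$) & one selection function per player & $\Theta(N/a)$ & \ref{thm:sel}, \ref{thm:lower}\\
equilibria ($a$ fixed) & players and auxiliary maximisers & $\frac12\log n\pm O(1)$ & \ref{thm:sim}, \ref{thm:lower}\\
equilibria ($a$ fixed) & the same, in a pipeline & $\log n\pm O(1)$ & \ref{thm:sim}, \ref{thm:lower}
\end{tabular}
\end{center}
A \emph{pipeline} is a composite obtained by cutting a string diagram into vertical slices.

The first line says that the construction of \cite{GHWZ} is optimal on its own terms. This holds for the equivalence of open games used there, which allows any bijection of strategy profiles and does not even preserve the number of players. The second line measures what is gained by allowing players who are not maximisers: a factor of $a$, which for $a=n$ is an exponential saving. The last two lines say that, as far as equilibria are concerned, every game has a very narrow decomposition, however densely its players interact.

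The reason is that equilibrium is a counterfactual condition. Only a few bits cross a narrow boundary when the game is played, but each possible deviation would send a different question across it, and an equilibrium depends on all of the answers. We use the coplay function of an open game as a table with $\Theta(4^w)$ entries behind a boundary of $w$ bits, and read the table by deviations that nobody makes. This also settles the worst-case cost of compositional solving. Under the exponential time hypothesis, the dependence of the running time on the width is $2^{\Theta(4^w)}$ (Theorem \ref{thm:time}). With no hypothesis, a method that summarises each component separately needs summaries of $2^{\Omega(4^w)}$ bits (Theorem \ref{thm:solver}).

Three lines of earlier work are closest to ours. Our measure is an instance of the \emph{monoidal width} of Di Lavore and Soboci\'nski \cite{DS}, who study it for graphs and matrices; decompositions of network games into open games appear in \cite{DHS}. We know of no earlier lower bounds on the width of open games, or of a sublinear upper bound valid for all games. Secondly, it is argued in \cite{HOWWZ} that selection functions are more compositional than utilities, although they can be compiled into utilities. Theorems \ref{thm:max} and \ref{thm:sel} show that any such compilation must sometimes increase the width exponentially. Thirdly, pure equilibria of graphical games are found by dynamic programming over a graph decomposition \cite{GGS,DP}. Lampis and Lu \cite{LL} obtain a dependence $a^{c}$ on the cutwidth $c$, with a matching conditional lower bound. For open games the dependence is one exponential higher. We credit individual techniques where they are used.

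Section \ref{sec:open} recalls open games and Section \ref{sec:width} defines their width. Sections \ref{sec:max} and \ref{sec:sel} treat best responses, for maximisers and for selection functions. In Section \ref{sec:stores} we build a memory out of coplay, and in Section \ref{sec:sim} we use it to simulate arbitrary games. Section \ref{sec:lower} gives the matching lower bounds, Section \ref{sec:solve} turns to algorithms, and Section \ref{sec:conclusion} lists what remains open.

\section{Open games}\label{sec:open}

The definitions in this section are those of \cite{GHWZ}. Apart from $\RR$, all sets that occur in types are finite and nonempty. We write $[\phi]$ for the truth value of $\phi$ in $2=\{0,1\}$.

A \emph{lens} $\lambda:(X,S)\to(Y,R)$ consists of a play function $\PP:X\to Y$ and a coplay function $\CC:X\times R\to S$. It pulls a \emph{continuation} $k:Y\to R$ back to
\[ \lambda^*k:X\to S,\qquad x\mapsto \CC(x,k(\PP(x))). \]

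\begin{definition}
An \emph{open game} $\G:(X,S)\to(Y,R)$ consists of a set $\Sigma_\G$ of strategy profiles, a lens $\G_\sigma=(\PP_\sigma,\CC_\sigma)$ of this type for each $\sigma\in\Sigma_\G$, and a best response relation $\B_\G(x,k)\subseteq\Sigma_\G\times\Sigma_\G$ for each \emph{context} $(x,k)\in X\times R^Y$. We write $\G\sim\HH$ if some bijection $\Sigma_\G\to\Sigma_\HH$ identifies their lenses and their best response relations.
\end{definition}

Both composition operators take the product of the sets of profiles. In $\HH\circ\G$, the profile $(\sigma,\tau)$ has play $\PP_\tau(\PP_\sigma(x))$ and coplay $\CC_\sigma(x,\CC_\tau(\PP_\sigma(x),r))$. At this profile, a context $(x,k)$ for the composite is passed to the components as
\begin{equation}\label{eq:seq}
(x,\HH_\tau^*k)\text{ for }\G,\qquad (\PP_\sigma(x),k)\text{ for }\HH.
\end{equation}
In $\G_1\otimes\G_2$, types and lenses are multiplied componentwise. At a profile $(\sigma_1,\sigma_2)$, with $y_i=\PP_{\sigma_i}(x_i)$, a context $((x_1,x_2),k)$ is passed on as
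\begin{equation}\label{eq:par}
(x_1,\pi_1k(-,y_2))\text{ for }\G_1,\qquad (x_2,\pi_2k(y_1,-))\text{ for }\G_2.
\end{equation}
In both cases, a second profile is a best response to the given one iff this holds in each component, in the context passed to it. Up to $\sim$, these operators form a symmetric monoidal category with unit $I=(1,1)$.

An open game is \emph{strategically trivial} if it has a single profile, which is a best response to itself in every context. Such games are closed under both operators. There are three kinds of \emph{atoms}, of which the first two are strategically trivial.
\begin{itemize}
\item For $f:X\to Y$ and $g:R\to S$, the \emph{function} $(f,g):(X,S)\to(Y,R)$ has play $f(x)$ and coplay $g(r)$.
\item The \emph{counit} $\varepsilon_X:(X,X)\to I$ has coplay $x$.
\item For a \emph{selection function} $\delta:R^Y\to\mathcal P(Y)$, the \emph{decision} $\D_\delta:(X,1)\to(Y,R)$ has profiles $\sigma:X\to Y$ and play $\sigma(x)$. We have $(\sigma,\sigma')\in\B(x,k)$ iff $\sigma'(x)\in\delta(k)$.
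\end{itemize}
A decision is a \emph{maximiser} if $\delta(k)=\argmax(u\circ k)$ for some $u:R\to\RR$. This is the utility maximising decision of \cite{GHWZ} with $u$ attached to its utility wire. We keep that wire inside the atom because a real-valued boundary could encode any finite amount of information.

\section{Terms and their width}\label{sec:width}

\begin{definition}
A \emph{term} is a well-typed expression built from atoms by $\circ$ and $\otimes$. It is \emph{closed} if its type is $I\to I$, and a \emph{term of maximisers} if all its decisions are maximisers. It is a \emph{pipeline} if it is a composition of \emph{slices}, each a monoidal product of atoms.

The \emph{size} of an object $(X,S)$ is $|X||S|$. The \emph{boundaries} of a term are the domains and codomains of its subterms. Its \emph{width} is the logarithm of the largest size of a boundary.
\end{definition}

If all wires carry bits, the width counts the wires on the largest boundary, in both directions. Identities and structural isomorphisms are functions. We leave the latter implicit, since inserting them does not change the width.

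A profile of a closed term assigns a strategy to each decision. Given a profile, (\ref{eq:seq}) and (\ref{eq:par}) pass a context down to every subterm, and this context depends only on the strategies outside that subterm. A decision $\D_\delta$ with strategy $\sigma$ and context $(x,k)$ is \emph{content} if $\sigma(x)\in\delta(k)$. An \emph{equilibrium} is a profile that is a best response to itself, or equivalently one at which every decision is content.

An \emph{$(n,a)$-game} $\Gamma$ has $n\ge2$ players, each with actions $A=\{0,\dots,a-1\}$ where $a\ge2$, and real payoffs. We put $N=n\log a$. For $\sigma\in A^n$, let $\beta_i(\sigma)\subseteq A$ be the set of best responses of player $i$. It is nonempty and does not depend on $\sigma_i$. We regard $\Gamma$ as the open game $I\to I$ with profiles $A^n$ in which $(\sigma,\sigma')\in\B$ iff $\sigma'_i\in\beta_i(\sigma)$ for all $i$.

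\begin{definition}
A closed term $\G$ \emph{represents} $\Gamma$ if $\G\sim\Gamma$.

Suppose that $n$ of the decisions of $\G$, of the form $\D_{\delta_i}:I\to(A,R_i)$, are designated as the players of $\Gamma$. Call the other decisions \emph{auxiliary}.
\begin{itemize}
\item $\G$ \emph{simulates} $\Gamma$ if each $\sigma\in A^n$ extends to exactly one profile at which all auxiliary decisions are content, and at that profile each player $i$ receives a continuation $k_i$ with $\delta_i(k_i)=\beta_i(\sigma)$.
\item $\G$ \emph{weakly simulates} $\Gamma$ if the restrictions of its equilibria to the players are precisely the pure Nash equilibria of $\Gamma$.
\end{itemize}
\end{definition}

In a simulation the players have their original best responses, at any profile, once the auxiliary decisions have settled. Restriction is then a bijection from the equilibria of $\G$ to those of $\Gamma$, so a simulation is a weak simulation. A simulation with no auxiliary decisions is a representation.

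\section{Utility maximising players}\label{sec:max}

We first show that some games have no narrow representation by maximisers. Since $\sim$ forgets who the players are, we cannot argue by separating one group of players from another. We count equivalence classes instead. A term may contain any number of functions and counits, so the first step is to summarise them by a bounded amount of data. We use a concrete form of the combs studied in \cite{Roman}.

\begin{definition}
A \emph{frame} $F$ from the type $(X,S)\to(Y,R)$ to the type $(X',S')\to(Y',R')$ consists of four functions
\begin{align*}
f_1&:X'\to X, & f_2&:X'\times Y\to Y',\\
f_3&:X'\times Y\times R'\to R, & f_4&:X'\times Y\times R'\times S\to S'.
\end{align*}
For $\G$ of the first type, $F[\G]$ is the following game of the second type, with the same profiles. Writing $x=f_1(x')$ and $y=\PP_\sigma(x)$, its play is $f_2(x',y)$, its coplay is $f_4(x',y,r',\CC_\sigma(x,f_3(x',y,r')))$, and
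\[ \B_{F[\G]}(x',k)=\B_\G\bigl(x,\ v\mapsto f_3(x',v,k(f_2(x',v)))\bigr). \]
\end{definition}

\begin{lemma}\label{lem:frame}
Any finite sequence of compositions and monoidal products with strategically trivial games acts on open games as a single frame, up to $\sim$.
\end{lemma}

\begin{proof}
Let $\Z$ be strategically trivial with lens $(\PP,\CC)$. By (\ref{eq:seq}) and (\ref{eq:par}), the single operations are frames with the following values of $f_1,\dots,f_4$:
\[
\begin{array}{lllll}
\Z\circ\G: & x', & \PP(y), & \CC(y,r'), & s\\
\G\circ\Z: & \PP(x'), & y, & r', & \CC(x',s)\\
\G\otimes\Z: & x'_1, & (y,\PP(x'_2)), & r'_1, & (s,\CC(x'_2,r'_2)).
\end{array}
\]
The case $\Z\otimes\G$ is symmetric, and the empty sequence is composition with an identity. Given frames $F$ and $F'$, put $x'=f'_1(x'')$, $y'=f_2(x',y)$ and $r'=f'_3(x'',y',r'')$. Substituting in the definition shows that $F'[F[-]]$ is the frame with values
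\[ f_1(x'),\qquad f'_2(x'',y'),\qquad f_3(x',y,r'),\qquad f'_4(x'',y',r'',f_4(x',y,r',s)).\qedhere \]
\end{proof}

The next count follows the pattern of Nechiporuk's argument for Boolean formulas \cite{Nech}.

\begin{lemma}\label{lem:few}
Let $K\ge2$ and $N\geq 1$. The closed terms of maximisers with width at most $\log K$ and at most $2^N$ profiles fall into at most $2^{O(NK^4\log K)}$ classes under $\sim$.
\end{lemma}

\begin{proof}
Call a decision \emph{active} if it has at least two moves. There are $m\le N$ active decisions, and a subterm containing none is strategically trivial. The case $m=0$ gives one class, so let $m\ge1$.

In the syntax tree, mark the active decisions, and the nodes both of whose children contain an active decision. The $2m-1$ marked nodes form a binary tree. Follow the path upwards from a marked node until it reaches the root or a child of the next marked node. Each step combines with a strategically trivial game, so by Lemma \ref{lem:frame} the path acts as a frame. The class of the term is therefore determined by the binary tree together with, at each of its nodes, an operator or a maximiser, two types, and a frame between these types. We may take all sets to be initial segments of the natural numbers, with a fixed encoding of pairs, since renamings can be absorbed into the frames.

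There are at most $4^m$ trees, $K^4$ types, and $K^{4K^4}$ frames between two given types. A maximiser of a given type is determined by the order that $u$ induces on $R$, so there are at most $K^K$ of them. Multiplying and summing over $m\le N$ gives the bound.
\end{proof}

To count games we use a theorem of Lov\'asz \cite{Lovasz}: two finite directed graphs, with loops allowed, are isomorphic if every finite directed graph has equally many homomorphisms into each of them.

\begin{lemma}\label{lem:many}
Let $\nu=a^{\lfloor n/2\rfloor}$. There are at least $2^{\nu-1}$ pairwise inequivalent $(n,a)$-games with payoffs in $\{0,1\}$.
\end{lemma}

\begin{proof}
Let $h=\lfloor n/2\rfloor$, and write a profile as $(b,c,e)\in A^h\times A^h\times A^{n-2h}$. For a function $g:A^h\to A^h$ put
\[ f_g(b,c,e)=(g(c),b,0). \]
No coordinate of $f_g(\sigma)$ depends on the same coordinate of $\sigma$. So in the game $\Gamma_g$ that pays $[\sigma_i=f_g(\sigma)_i]$ to player $i$, the best response relation is the graph of $f_g$.

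Suppose $\Gamma_g\sim\Gamma_{g'}$. Then $f_g$ and $f_{g'}$ are conjugate by a bijection, and so are their squares $g\times g\times z$ and $g'\times g'\times z$, where $z$ is the constant map $0$ on $A^{n-2h}$. Identify maps with their graphs. For each finite directed graph $C$ we obtain
\[ \hom(C,g)^2\hom(C,z)=\hom(C,g')^2\hom(C,z), \]
where $\hom$ counts homomorphisms. Since $z$ has a loop, $\hom(C,z)>0$. Thus $\hom(C,g)=\hom(C,g')$ for all $C$, and $g$ and $g'$ are conjugate. Finally, the number of conjugacy classes of maps on $\nu$ points is at least
\[ \nu^\nu/\nu!=\prod_{j=1}^{\nu-1}(1+1/j)^j\ge2^{\nu-1}.\qedhere \]
\end{proof}

\begin{theorem}\label{thm:max}
Every $(n,a)$-game is represented by a pipeline of maximisers of width at most $2N$. For all $n,a\ge2$ there is an $(n,a)$-game with payoffs in $\{0,1\}$ such that every term of maximisers representing it has width at least $N/12-O(\log N)$.
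\end{theorem}

\begin{proof}
The upper bound is the construction of \cite{GHWZ}, applied to the payoffs $q_i(\sigma)=[\sigma_i\in\beta_i(\sigma)]$, which give the same best responses. With maximisers $\D_i:I\to(A,2)$, the pipeline
\[ \varepsilon_{2^n}\circ(q,\id_{2^n})\circ(\D_1\otimes\dots\otimes\D_n) \]
has width $N+n\le2N$.

Let $w\le2N$ be the least width within which all the games of Lemma \ref{lem:many} can be represented by maximisers. Lemma \ref{lem:few} gives $\nu-1=O(N^22^{4w})$. Since $\nu-1\ge\nu/2\ge2^{N/3-1}$, the bound follows.
\end{proof}

\section{Higher order players}\label{sec:sel}

A maximiser scores each outcome separately and compares the scores. A general selection function can combine the outcomes of all its possible moves. We now arrange for these outcomes to reveal, between them, what everybody else has played.

Imagine that the players sit in $a$ rows. Their actions are added modulo $a$, and the outcome lists the actions in the row that the sum points to. The outcome is short, but each player can make it point to any row by changing her own action. (Functions in which a sum of the inputs points to an input are familiar from branching programs \cite{SZ}.)

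\begin{theorem}\label{thm:sel}
If arbitrary selection functions are allowed, every $(n,a)$-game is simulated without auxiliary decisions, and hence represented, by a term of width at most $(3\lceil n/a\rceil+4)\log a$.
\end{theorem}

\begin{proof}
Let $p=\lceil n/a\rceil$ and $O=A\times A^p$. Give the players distinct seats $(\rho_i,\kappa_i)\in A\times\{1,\dots,p\}$. Define $q:A^n\to O$ by $q(\sigma)=(y,z)$, where $y=\sum_i\sigma_i \bmod a$, and $z_c$ is the action of the player in seat $(y,c)$, or $0$ if that seat is empty.

For a player $i$ consider the continuation $k_{i,\sigma}:v\mapsto q(\sigma[i\mapsto v])$. As $v$ ranges over $A$ so does $y$, and for $j\ne i$ the outcome with $y=\rho_j$ contains $\sigma_j$. So $k_{i,\sigma}$ determines all the other players' actions, and we can define
\[ \delta_i(k_{i,\sigma})=\beta_i(\sigma). \]
On all other continuations let $\delta_i$ take the value $A$. It remains to find a narrow term that passes $k_{i,\sigma}$ to $\D_{\delta_i}:I\to(A,O)$.

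We define terms $\G_j:(A,1)\to(O,O)$. Let $\G_0$ be the function with play $y\mapsto(y,0,\dots,0)$, and let $\G_j$ be the composite
\begin{align*}
(A,1)&\xrightarrow{\ \D_{\delta_j}\otimes\id\ }(A\times A,O)\xrightarrow{\ (\mathrm{add},\id)\ }(A\times A,O)\\
&\xrightarrow{\ \id_{(A,O)}\otimes\G_{j-1}\ }(A\times O,O\times O)\xrightarrow{\ (\mathrm{put}_j,\Delta)\ }(O,O).
\end{align*}
Here $\mathrm{add}(v,x)=(v,x+v\bmod a)$ and $\Delta$ is the diagonal. The value $\mathrm{put}_j(v,(y,z))$ is $(y,z)$, with $z_{\kappa_j}$ replaced by $v$ if $y=\rho_j$. The play function of $\G_j$ satisfies
\[ \PP^j_\sigma(x)=\mathrm{put}_j(\sigma_j,\PP^{j-1}_\sigma(x+\sigma_j)), \]
and so $\PP^n_\sigma(0)=q(\sigma)$.

We claim that if $\G_j$ has context $(x,k)$, then each decision $i\le j$ receives the continuation $v\mapsto k(\PP^j_{\sigma[i\mapsto v]}(x))$. The third factor of $\G_j$ receives the continuation $(v,o)\mapsto\Delta(k(\mathrm{put}_j(v,o)))$. Its first component is returned to decision $j$, which therefore receives $v\mapsto k(\mathrm{put}_j(v,\PP^{j-1}_\sigma(x+v)))$, as claimed. By (\ref{eq:par}), $\G_{j-1}$ has the context $(x+\sigma_j,\ o\mapsto k(\mathrm{put}_j(\sigma_j,o)))$, so the claim for $i<j$ follows by induction.

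In the closed term $\varepsilon_O\circ\G_n\circ(0,\id_1)$ the context of $\G_n$ is $(0,\id_O)$, so decision $i$ receives $k_{i,\sigma}$. The largest boundary has size $a|O|^3=a^{3p+4}$.
\end{proof}

For $a\le n$ this width is at most $10N/a$. For $a=n$ it is $7\log n$, whereas by Theorem \ref{thm:max} maximisers can require $\Omega(n\log n)$.

\section{Coplay as a memory}\label{sec:stores}

We return to maximisers, and now allow auxiliary decisions. To see the idea, suppose that a witness reports an entry of a ledger, and an auditor may either accept the report or look up the entry. The auditor is rewarded for exposing a false report and penalised for checking a true one. In the only pure equilibrium the report is true and the ledger stays closed. Because it stays closed, any number of witnesses and auditors can share one narrow line of access to it. Mechanisms in which a claim may be challenged are standard in implementation theory \cite{MR}; our purpose is to save boundary wires.

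\begin{definition}
Fix sets $X$, $R$ and $S$. A \emph{store} is a term of maximisers of type $(X,S)\to(1,R)$. An \emph{address} is a pair $\xi=(x,r)\in X\times R$.
\end{definition}

A context for a store is the same as an address, and its lens at a profile $\sigma$ is a table $\CC_\sigma:X\times R\to S$. Half of the address arrives from the past and half from the future. This is the source of the factor $\frac12$ in our bounds.

\begin{definition}
A \emph{layer} $L$ consists of:
\begin{itemize}
\item sets of moves $M_1,\dots,M_p$, with product $M$;
\item a \emph{target} address $\xi^*=(x^*,r^*)$ and a set $M^*\subseteq M$ of \emph{redirecting} moves;
\item payoffs $u:M\times S\to U^p$, where $U=\{-1,0,1\}$;
\item an \emph{update} $\omega:M\times2\times S\to S$.
\end{itemize}
For an address $\xi$ and $m\in M$, let $\xi_m=(x_m,r_m)$ be $\xi^*$ if $m\in M^*$, and $\xi$ otherwise.
\end{definition}

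\begin{lemma}\label{lem:layer}
For a layer $L$ and a store $\G$ there is a store $L[\G]$, consisting of $\G$, new maximisers with moves $M_1,\dots,M_p$, and $O(p)$ other atoms, with the following properties. At a profile $(m,\sigma)$ and in a context $\xi$:
\begin{enumerate}
\item its coplay is $\omega(m,[\xi=\xi^*],\CC_\sigma(\xi_m))$;
\item the $j$th new decision maximises $v\mapsto u_j(m',\CC_\sigma(\xi_{m'}))$, where $m'=m[j\mapsto v]$.
\end{enumerate}
Each new boundary has size at most $c\max(|X|,|R|)$, where $c$ depends only on $p$, $|M|$ and $|S|$. If $R=1$ and $\G$ is a pipeline, then $L[\G]$ can be chosen to be a pipeline.
\end{lemma}

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\draw (0,-1.3) rectangle (1.6,1.9); \node at (.8,.3) {$L_2\circ L_1$};
\draw (3,-1.3) rectangle (4,.2); \node at (3.5,-.55) {$\G$};
\draw (5.4,-1.3) rectangle (6.4,1.9); \node at (5.9,.3) {$L_3$};
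\draw[->-] (-1,-.2) node[left] {$X$} -- (0,-.2);
\draw[->-] (0,-.9) -- (-1,-.9) node[left] {$S$};
\draw[->-] (1.6,-.2) -- node[above] {$X$} (3,-.2);
\draw[->-] (3,-.9) -- node[below] {$S$} (1.6,-.9);
\draw[->-] (5.4,-.9) -- node[below] {$R$} (4,-.9);
\draw[->-] (7.4,-.9) node[right] {$R$} -- (6.4,-.9);
\draw[->-] (1.6,1.5) -- node[above] {$W$} (5.4,1.5);
\draw[->-] (5.4,.7) -- node[above] {$W$} (1.6,.7);
\draw[->-] (6.4,1.5) to[out=0,in=90] (7.2,1.1) to[out=-90,in=0] (6.4,.7);
\end{tikzpicture}
\caption{The store $L[\G]$}
\label{fig:layer}
\end{figure}

\begin{proof}
Let $W=M\times2$, and let $\D_j:I\to(M_j,U)$ maximise the value that it receives. Define
\begin{align*}
L_1&=\D_1\otimes\dots\otimes\D_p\otimes\id &&:(X,S)\to(M\times X,U^p\times S),\\
L_2&=(f,g) &&:(M\times X,U^p\times S)\to(W\times X,W\times S),\\
L_3&=(\id_W,h) &&:(W,W\times R)\to(W,W\times R),
\end{align*}
where
\begin{align*}
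f(m,x)&=((m,[x=x^*]),\ x_m),\\
h((m,e),r)&=((m,e\cdot[r=r^*]),\ r_m),\\
g((m,e),s)&=(u(m,s),\ \omega(m,e,s)).
\end{align*}
These make sense because $x_m$ depends only on $m$ and $x$, and $r_m$ only on $m$ and $r$. As in Figure \ref{fig:layer}, put
\[ L[\G]=(\varepsilon_W\otimes\id_{(1,R)})\circ L_3\circ(\id_{(W,W)}\otimes\G)\circ L_2\circ L_1. \]
Suppose that the new decisions produce $m'$. Then $L_2$ sends $x_{m'}$ to $\G$, and sends $(m',[x=x^*])$ around the counit. Next, $L_3$ sends $r_{m'}$ to $\G$ and returns $(m',[\xi=\xi^*])$ to $L_2$. Hence $L_2$ returns $(u(m',s),\omega(m',[\xi=\xi^*],s))$ with $s=\CC_\sigma(\xi_{m'})$. This gives both properties, and the sizes can be read from the types.

If $R=1$ then $L_3$ is an identity, and the same calculation applies to the pipeline $\G\circ(\varepsilon_W\otimes\id_{(X,S)})\circ L_2\circ L_1$.
\end{proof}

Since $L[\G]$ has the same type as $\G$, the bound on the width does not grow as we add layers. We use layers to run a program on the contents of the table.

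\begin{definition}
A \emph{program} on $T^n$ (an oblivious branching program) has a finite set $Q$ of states, an initial state $q_0$, a set of accepting states, and a list of instructions $(i,\varphi)$ with $1\le i\le n$ and $\varphi:Q\times T\to Q$. On input $t\in T^n$ the instructions are executed in order, each replacing the state $q$ by $\varphi(q,t_i)$. The input is \emph{accepted} if the last state is accepting.
\end{definition}

Every $V\subseteq T^n$ is the set accepted by a program with the three states \emph{matching} (initial), \emph{failed} and \emph{done} (accepting). The program compares its input with each element of $V$ in turn, and moves to \emph{failed} on a mismatch. At the end of a comparison it moves to \emph{done} if there was no mismatch, and back to \emph{matching} otherwise. It never leaves \emph{done}.

From now on let $S=T\times Q$, and choose distinct addresses $\xi^1,\dots,\xi^n$. There are two versions of the construction:
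\begin{equation}\label{eq:shape}
|X|=|R|=\lceil\sqrt n\,\rceil\quad\text{for general terms},\qquad |X|=n,\ R=1\quad\text{for pipelines}.
\end{equation}
We need three kinds of layers.
\begin{itemize}
\item A \emph{cell} for $i$ has $M=T$, target $\xi^i$ and no redirecting moves. Its payoffs depend only on $m$. Its update sends $(m,e,(t,q))$ to $(m,q)$ if $e=1$, and to $(t,q)$ otherwise.

\item The \emph{read} for an instruction $(i,\varphi)$ has a witness, who chooses $\gamma\in T$, and an auditor, who chooses \emph{pass} or \emph{audit}. The target is $\xi^i$, and the redirecting moves are those with \emph{audit}. When the returned value is $(t,q)$, the update is $(t,\varphi(q,\gamma))$. After \emph{pass} both payoffs are $0$. After \emph{audit}, the witness gets $1$ and the auditor $-1$ if $\gamma=t$, and these payoffs are exchanged if $\gamma\ne t$.

\item The \emph{test} has two decisions with moves $\{0,1\}$, any target, and no redirecting moves. When the returned value is $(t,q)$, the update is $(t,q_0)$. If $q$ is accepting, each decision gets $1$ for move $0$ and $0$ for move $1$. Otherwise the first gets $[m_1=m_2]$ and the second $[m_1\ne m_2]$.
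\end{itemize}
The test is the usual conditional game of matching pennies; see for example \cite{LL}.

Say that a profile $\sigma$ of a store \emph{holds} $t\in T^n$ if the second component of $\CC_\sigma$ is constantly $q_0$ and $\CC_\sigma(\xi^i)=(t_i,q_0)$ for all $i$. Let $\mathcal M$ be the store obtained from a function with constant coplay in $T\times\{q_0\}$ by applying a cell for each $i$. By Lemma \ref{lem:layer}, the profiles of $\mathcal M$ are the tuples $t\in T^n$, and each holds itself. For a program $\Pi$ and a store $\G$, let $\Pi[\G]$ be obtained by applying the reads for the instructions of $\Pi$, the first one innermost, and then the test.

\begin{lemma}\label{lem:check}
Fix a profile $\sigma$ of a store $\G$ that holds $t$, and any context for $\Pi[\G]$. If $\Pi$ rejects $t$, there is no extension of $\sigma$ at which all the new decisions of $\Pi[\G]$ are content. If $\Pi$ accepts $t$, there is exactly one, and it holds $t$.
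\end{lemma}

\begin{proof}
Call the read for $(i,\varphi)$ \emph{honest} if its witness chooses $t_i$ and its auditor passes. Let $q_j$ be the state of $\Pi$ on input $t$ after $j$ instructions. If the first $j$ reads are honest, then by Lemma \ref{lem:layer} the store formed by $\G$ and these reads has coplay
\begin{equation}\label{eq:honest}
\xi\mapsto(\pi_1\CC_\sigma(\xi),\,q_j).
\end{equation}

Suppose this is so, and consider the next read, with target $\xi^i$. An audit returns $t_i$ whatever the context of this read may be, and after a pass the payoffs are $0$. So its two decisions face a game that does not depend on the layers further out. If $\gamma\ne t_i$, then a passing auditor would prefer to audit, and an audited witness would prefer $t_i$. If $\gamma=t_i$, then the auditor strictly prefers to pass, and when she passes the witness is indifferent. Thus both are content exactly when this read is honest.

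By induction, the decisions of all the reads are content iff all the reads are honest. In that case the test sees the last state of $\Pi$, at any address. If $\Pi$ rejects, the test is matching pennies, in which one of the two decisions is always discontent. If $\Pi$ accepts, both are content only at $(0,0)$. The test then resets the state, so by (\ref{eq:honest}) the resulting coplay is $\CC_\sigma$.
\end{proof}

To \emph{close} a store, compose it with functions $I\to(X,S)$ and $(1,R)\to I$ that supply a fixed address. Suppose that $|T|$, $|Q|$ and the number of decisions in a cell are bounded. Then by Lemma \ref{lem:layer} and (\ref{eq:shape}), the stores built from $\mathcal M$ by applying programs, and their closures, have width
\begin{equation}\label{eq:width}
\tfrac12\log n+O(1)\quad\text{as general terms},\qquad \log n+O(1)\quad\text{as pipelines}.
\end{equation}

\section{Simulating arbitrary games}\label{sec:sim}

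We seat an adviser next to each player, who tells her which actions are good, and let a program check all the advice. The use of auxiliary players to carry out a computation goes back at least to \cite{GP}.

\begin{theorem}\label{thm:sim}
Fix $a\ge2$. Every $(n,a)$-game is simulated by a term of maximisers of width $\frac12\log n+O(1)$, and by a pipeline of maximisers of width $\log n+O(1)$. The number of atoms can be taken to be
\begin{enumerate}
\item $O(na^n)$ in general;
\item $n^{O(1)}$ if the sets $\beta_i(\sigma)$ are computed by Boolean circuits of fan-in two and depth $O(\log n)$;
\item $O(n)$ if each payoff depends on at most $d$ players, where $d$ is fixed and all constants may depend on it.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T=A\times2^A$. Cell $i$ has two decisions: player $i$, who chooses $\sigma_i\in A$, and an adviser, who chooses $z_i:A\to2$. The player's payoff is $z_i(\sigma_i)$. The adviser's payoff is $0$, so advisers are always content. Let $\Pi$ be a program with boundedly many states that accepts exactly
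\[ V=\{(\sigma_i,z_i)_{i\le n}\mid z_i\text{ is the indicator function of }\beta_i(\sigma)\text{ for every }i\}, \]
and close the store $\Pi[\mathcal M]$. Its width is given by (\ref{eq:width}).

For each $\sigma\in A^n$ there is exactly one choice of advice that lies in $V$. By Lemma \ref{lem:check}, $\sigma$ therefore has exactly one extension at which all auxiliary decisions are content. There player $i$ maximises the indicator function of the nonempty set $\beta_i(\sigma)$, so she selects exactly $\beta_i(\sigma)$. Hence the term simulates the game.

If $\Pi$ has $\ell$ instructions, the term has $O(n+\ell)$ atoms. The three-state program has $\ell=n|V|=na^n$. In the second case, $V$ is recognised by a circuit of depth $O(\log n)$. Barrington's theorem \cite{Barrington} converts a circuit of fan-in two and depth $D$ into a program with five states and $2^{O(D)}$ instructions. In the third case, for each $i$ the program reads cell $i$ and the cells of the players on whom $i$'s payoff depends, keeping their values in its state. It enters a permanent rejecting state if $z_i$ is wrong, and otherwise forgets them. This takes at most $(d+1)n$ instructions and a number of states depending only on $a$ and $d$.
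\end{proof}

The third case places no restriction on the shape of the interaction graph. It includes games on expanders, whose treewidth is linear in $n$.

\section{Lower bounds for simulations}\label{sec:lower}

We show that a single explicit family of games makes both Theorem \ref{thm:sel} and Theorem \ref{thm:sim} optimal. In this section decisions may have arbitrary selection functions.

\begin{definition}
Fix a profile of a closed term. Suppose a subterm has lens $\lambda=(\PP,\CC)$ and context $(x,k)$. Its \emph{signature} is $(\lambda,x,k)$. Its \emph{transcript} is $(x,y,r,s)$, where $y=\PP(x)$, $r=k(y)$ and $s=\CC(x,r)$.
\end{definition}

The transcript is what actually crosses the boundary, namely a play of the four-stage dialogue of \cite{Hedges}. The signature also records what would cross it in other circumstances. If all boundaries have size at most $K$, a subterm $(X,S)\to(Y,R)$ has at most $K^2$ possible transcripts. Since $|S|^{|X|}\le2^{|S||X|}\le2^K$, and likewise $|R|^{|Y|}\le2^K$, the number of its possible signatures is at most
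\begin{equation}\label{eq:count}
|Y|^{|X|}\cdot|S|^{|X||R|}\cdot|X|\cdot|R|^{|Y|}\le2^{4K^2}.
\end{equation}
If its domain is $I$, this number is at most $|Y||R|^{|Y|}\le2^{2K}$.

\begin{lemma}\label{lem:splice}
Let $\HH$ be a subterm of a closed term. Let $(\sigma,\tau)$ and $(\sigma',\tau')$ be profiles, split into their parts inside and outside $\HH$.
\begin{enumerate}
\item If both are equilibria and give $\HH$ the same signature, then $(\sigma,\tau')$ is an equilibrium.
\item If both give $\HH$ the same transcript, then at $(\sigma,\tau')$ each decision inside $\HH$ has the same transcript as at $(\sigma,\tau)$, and each decision outside $\HH$ has the same transcript as at $(\sigma',\tau')$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{eq:seq}) and (\ref{eq:par}), the contexts of the decisions inside $\HH$ depend only on the inside strategies and the context of $\HH$. The contexts of those outside depend only on the outside strategies and the lens of $\HH$. The context of $\HH$ depends only on the outside strategies. Under the first hypothesis, therefore, each decision has at $(\sigma,\tau')$ the strategy and context that it has in one of the two equilibria, and is content.

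For the second part, note that the strategies within a subterm and the entries $x,r$ of its transcript determine the transcripts of all its own subterms. Indeed, in a monoidal product $x$ and $r$ are split into components. In a composition with lenses $(\PP_1,\CC_1)$ and then $(\PP_2,\CC_2)$, the two components receive $(x,\CC_2(\PP_1(x),r))$ and $(\PP_1(x),r)$.

Let $(x,y,r,s)$ be the common transcript. At $(\sigma,\tau')$ the context of $\HH$ is a pair $(x,k')$ with $k'(y)=r$. Since $\PP_\sigma(x)=y$ and $\CC_\sigma(x,r)=s$, its transcript is again $(x,y,r,s)$. This settles the decisions inside $\HH$.

Now compare $(\sigma,\tau')$ with $(\sigma',\tau')$ along the path from $\HH$ to the root. Each node on this path has the same context at both profiles. If a node has the same transcript at both, then so do its parent and its sibling. This is because, by (\ref{eq:seq}) and (\ref{eq:par}), their transcripts are computed from the parent's context, the sibling's strategies, and the entries $y,s$ of the node's transcript. Every decision outside $\HH$ lies in one of these siblings, which completes the proof.
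\end{proof}

Our game is built from the shifted equality function, and the proof is a fooling set argument. Both are standard in communication complexity \cite{KN}.

Let $n\ge7$ and $m=\lfloor(n-1)/3\rfloor$. Name $3m+1$ of the players $o$ and $b_j,c_j,e_j$ for $j\in\mathbb Z/m$, and use the same letters for their actions. Let $E\subseteq A^n$ be the set of profiles such that
\[ o=0,\qquad\text{and}\qquad b_j=c_{j+\theta}\ \text{ for all }j,\theta\text{ with }e_\theta\ne0. \]
In the game $\Gamma_{n,a}$ everybody gets $2$ on $E$. Outside $E$, player $b_0$ gets $[b_0=c_0]$, player $c_0$ gets $[b_0\ne c_0]$, and all others get $0$. The set of Nash equilibria is exactly $E$: on $E$ all payoffs are maximal, and outside $E$ one of $b_0,c_0$ gets $0$ and can obtain at least $1$ by deviating.

\begin{theorem}\label{thm:lower}
Let $n\ge7$ and $a\ge2$, and let $\G$ be a closed term of width $w$.
\begin{enumerate}
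\item If $\G$ weakly simulates $\Gamma_{n,a}$, then $w\ge\frac12\log n-O(1)$.
\item If $\G$ is a pipeline that weakly simulates $\Gamma_{n,a}$, then $w\ge\log n-O(1)$.
\item If $\G$ simulates $\Gamma_{n,a}$ without auxiliary decisions, then $w\ge N/(36a)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $K=2^w$. Descend from the root, always into a child containing at least half of the remaining players $b_j$, and stop as soon as at most $2m/3$ remain. This gives a subterm $\HH$ containing between $m/3$ and $2m/3$ of them.

Call two players \emph{separated} if exactly one lies in $\HH$. Each $c_j$ is separated from at least $m/3$ of the $b$'s, giving at least $m^2/3$ separated pairs. So for some $\theta$ the set
\[ J=\{j\mid b_j\text{ and }c_{j+\theta}\text{ are separated}\} \]
has at least $m/3$ elements. For $\eta\in A^J$ let $\sigma^\eta\in E$ be the profile with $e_\theta=1$, with $b_j=c_{j+\theta}=\eta_j$ for $j\in J$, and with all other actions $0$. If $\eta\ne\eta'$, the \emph{spliced} profile, which follows $\sigma^\eta$ inside $\HH$ and $\sigma^{\eta'}$ outside, has $e_\theta=1$ and $b_j\ne c_{j+\theta}$ for some $j$. It lies outside $E$, whatever $o$ does.

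For the first part, extend each $\sigma^\eta$ to an equilibrium of $\G$. By Lemma \ref{lem:splice}, these equilibria give $\HH$ distinct signatures. Hence $4K^2\ge m/3$ by (\ref{eq:count}).

For the second part, a slice contains at most $w$ players, since each contributes a factor of at least $2$ to the size of its codomain. If $w>m/3$ we are done. Otherwise some initial segment of the pipeline contains between $m/3$ and $2m/3$ of the $b$'s. After rebracketing, which changes neither width nor equilibria, we may take this segment as $\HH$. Its domain is $I$, so the same argument gives $2K\ge m/3$.

For the third part, associate with $\eta$ the list of transcripts of $\HH$ at the profiles $\sigma^\eta[o\mapsto v]$, for $v\in A$. There are at most $K^{2a}$ lists. Suppose $\eta\ne\eta'$ have the same list. The continuation $k$ of player $o$ does not depend on her action, so $k(v)$ is the entry $r$ of her transcript when she plays $v$. Applying the second part of Lemma \ref{lem:splice} for each $v$, we find that at the spliced profile she has the same continuation as at $\sigma^\eta$ (if she is inside $\HH$) or at $\sigma^{\eta'}$ (if she is outside). But her set of best responses is $\{0\}$ at these two profiles, and is $A$ at the spliced one. This contradiction shows that $K^{2a}\ge a^{m/3}$. Since $m\ge n/6$, the bound follows.
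\end{proof}

For fixed $a$, membership of $E$ is a conjunction of $O(n^2)$ conditions on at most three actions each. So the best responses of $\Gamma_{n,a}$ have circuits of depth $O(\log n)$. By Theorems \ref{thm:sim} and \ref{thm:lower}, polynomially many auxiliary decisions reduce the width needed to simulate this game from $\Theta(n)$ to $\frac12\log n+O(1)$, and no number of them saves more than a further constant.

\section{Solving open games}\label{sec:solve}

We now ask how much a narrow decomposition helps in deciding whether there is an equilibrium. The input is a closed term of maximisers whose functions and integer utilities are given by tables. We write $|\G|$ for its length in bits. The \emph{exponential time hypothesis} (ETH) \cite{IP} states that, for some $c>0$, satisfiability of 3-CNF formulas in $n$ variables cannot be decided in time $O(2^{cn})$.

For any term $\HH$, let $\Sig(\HH)$ be the set of triples $(\lambda,x,k)$ for which some profile $\sigma$ has $\HH_\sigma=\lambda$ and $(\sigma,\sigma)\in\B_\HH(x,k)$. A closed term has an equilibrium iff this set is nonempty.

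\begin{theorem}\label{thm:time}
Whether a closed term of maximisers $\G$ of width $w$ has an equilibrium can be decided in time $2^{O(4^w)}|\G|^{O(1)}$, and for pipelines in time $2^{O(2^w)}|\G|^{O(1)}$. Under ETH, the exponents cannot be replaced by $o(4^w)$ and $o(2^w)$ respectively.
\end{theorem}

\begin{proof}
Put $K=2^w$. We compute $\Sig$ for every subterm. For an atom we enumerate its contexts and its at most $K^K$ profiles. The contexts in (\ref{eq:seq}) and (\ref{eq:par}) depend on strategies only through their lenses. So $(\lambda,x,k)$ belongs to $\Sig$ of a composition or product iff $\lambda$ is the composition or product of two lenses which, with the contexts that they induce, belong to $\Sig$ of the two components. By (\ref{eq:count}), trying all pairs of lenses and all contexts takes time $2^{O(K^2)}$.

For a pipeline, first split each slice into steps that apply one atom alongside identities. Applying first the atoms whose codomain is no larger than their domain keeps all sizes at most $K$. We compute $\Sig$ only for initial segments, where it is a set of at most $2^{2K}$ pairs of a state and a continuation. A strategically trivial step has just one lens to try. Consider a step $\id_{(Z,S)}\otimes\D_\delta$ with $\D_\delta:(X,1)\to(Y,R)$. A pair $((z,y),k')$ is in the new set iff $y\in\delta(\pi_2k'(z,-))$, and there are $((z,x),k)$ in the old set and $\sigma:X\to Y$ such that
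\[ \sigma(x)=y,\qquad k(z',x')=\pi_1k'(z',\sigma(x'))\quad\text{for all }z',x'. \]
The value $\sigma(x')$ can be sought separately for each $x'$. So the step takes time $2^{O(K)}$.

For the lower bounds, take a 3-CNF formula in $n$ variables. It is evaluated by a program on $2^n$ with one instruction per literal and three states, which record that the current clause is not yet satisfied, that it is satisfied, or that an earlier clause has failed. Let $\Pi$ be this program, and let each cell of $\mathcal M$ consist of one decision with moves $T=2$ and payoff $0$. By Lemma \ref{lem:check}, the closure of $\Pi[\mathcal M]$ has an equilibrium iff the formula is satisfiable. It can be written down in polynomial time. By (\ref{eq:width}) it has $4^w=O(n)$, or $2^w=O(n)$ in the pipeline version. Either improved algorithm would thus decide satisfiability in time $2^{o(n)}$ times a polynomial.
\end{proof}

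This lower bound covers all algorithms, compositional or not. For compositional ones no hypothesis is needed.

\begin{definition}
A \emph{compositional solver} is a function $\Phi$ on terms of maximisers, with values in any set, such that:
\begin{itemize}
\item for given types, $\Phi(\HH\circ\G)$ and $\Phi(\G\otimes\HH)$ are determined by $\Phi(\G)$ and $\Phi(\HH)$;
\item for closed $\G$, the value $\Phi(\G)$ determines whether $\G$ has an equilibrium.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:solver}
For all sufficiently large $w$ there is a type such that every compositional solver takes at least $2^{2^{\Omega(4^w)}}$ values on terms of that type and of width at most $w$. The solver $\Sig$ takes at most $2^{2^{O(4^w)}}$ values on the terms of any one type and of width at most $w$.
\end{theorem}

\begin{proof}
The previous proof shows that $\Sig$ is a compositional solver, and (\ref{eq:count}) bounds its number of values.

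For the lower bound, take $\mathcal M$ as in that proof. For $V\subseteq2^n$ let $\Pi_V$ be the three-state program accepting $V$, and let $\G_V=\Pi_V[\mathcal M]$. These stores have a common type, and by (\ref{eq:width}) they have width at most $w$ for some $n=\Omega(4^w)$. Applying Lemma \ref{lem:check} twice, the closure of $\Pi_{\{t\}}[\G_V]$ has an equilibrium iff $t\in V$. The expression surrounding $\G_V$ here does not depend on $V$. So $\Phi(\G_V)$ determines $V$, and there are $2^{2^n}$ choices of $V$.
\end{proof}

\section{Conclusions and future work}\label{sec:conclusion}

How narrowly a game can be decomposed depends on what the decomposition must preserve. For the best responses of maximisers, the construction of \cite{GHWZ} is already optimal up to a constant factor. For pure equilibria with a fixed number of actions, $\frac12\log n+O(1)$ bits always suffice. A decomposition of logarithmic width is therefore no evidence that a game is easy to solve. The algorithm of Theorem \ref{thm:time} is polynomial up to the much smaller width $\frac12\log\log|\G|+O(1)$.

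Three questions remain. First, the hard game in Theorem \ref{thm:max} is obtained by counting, and the constants in its two bounds do not match. Our explicit lower bounds assume that the players can be identified in the term. We do not know an explicit game that needs linear width under arbitrary bijections of profiles.

Secondly, all our results concern pure strategies. In a mixed equilibrium a witness can lie with small probability without provoking an audit, so Lemma \ref{lem:check} does not carry over. The width needed to simulate mixed equilibria is not determined by our arguments.

Thirdly, our stores use the coplay function as an arbitrary table. In economic models coplay is often much simpler, such as adding a stage payoff to a discounted future payoff. It would be useful to know which restrictions of this kind bring the cost of compositional solving down to a single exponential in the width.

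\begin{thebibliography}{99}

\bibitem{Barrington} D.~A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathrm{NC}^1$. \emph{Journal of Computer and System Sciences}, 38(1), 1989.

\bibitem{DP} C.~Daskalakis and C.~H. Papadimitriou. Computing pure Nash equilibria in graphical games via Markov random fields. In \emph{ACM Conference on Electronic Commerce}, 2006.

\bibitem{DHS} E.~Di Lavore, J.~Hedges and P.~Soboci\'nski. Compositional modelling of network games. In \emph{CSL}, 2021. arXiv:2006.03493.

\bibitem{DS} E.~Di Lavore and P.~Soboci\'nski. Monoidal width. \emph{Logical Methods in Computer Science}, 19(3), 2023. arXiv:2212.13229.

\bibitem{GHWZ} N.~Ghani, J.~Hedges, V.~Winschel and P.~Zahn. Compositional game theory. In \emph{LICS}, 2018. arXiv:1603.04641.

\bibitem{GP} P.~W. Goldberg and C.~H. Papadimitriou. Reducibility among equilibrium problems. In \emph{STOC}, 2006.

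\bibitem{GGS} G.~Gottlob, G.~Greco and F.~Scarcello. Pure Nash equilibria: hard and easy games. \emph{Journal of Artificial Intelligence Research}, 24, 2005.

\bibitem{Hedges} J.~Hedges. The game semantics of game theory. arXiv:1904.11287, 2019.

\bibitem{HOWWZ} J.~Hedges, P.~Oliva, E.~Winschel, V.~Winschel and P.~Zahn. A higher-order framework for decision problems and games. arXiv:1409.7411, 2014.

\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 62(2), 2001.

\bibitem{KN} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem{LL} M.~Lampis and Y.~Lu. Pure Nash equilibria in graphical games of bounded width revisited. arXiv:2607.07627, 2026.

\bibitem{Lovasz} L.~Lov\'asz. Operations with structures. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 18, 1967.

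\bibitem{MR} J.~Moore and R.~Repullo. Subgame perfect implementation. \emph{Econometrica}, 56(5), 1988.

\bibitem{Nech} E.~I. Nechiporuk. A Boolean function. \emph{Soviet Mathematics Doklady}, 7, 1966.

\bibitem{Roman} M.~Rom\'an. Open diagrams via coend calculus. In \emph{Applied Category Theory}, 2020.

\bibitem{SZ} P.~Savick\'y and S.~\v{Z}\'ak. A read-once lower bound and a $(1,+k)$-hierarchy for branching programs. \emph{Theoretical Computer Science}, 238, 2000.

\end{thebibliography}

\end{document}
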